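# Formigrams of Reversible Diffusing Swarms: Recovering the Law of the Distances and, with Enough Animals, the Habitat

Claude

*Autonomous unpublished manuscript*

## Abstract

A formigram records which animals of a swarm share a cluster at each time, for one fixed connectivity scale. Kim and Mémoli introduced this summary and proved that it is stable. We ask how much of the swarm it remembers.

We consider $n\ge2$ animals following a stationary reversible diffusion, with unit noise and a smooth many-body potential, on an unknown connected complete Riemannian manifold without boundary (the *habitat*). The scale is also unknown, and lies strictly between zero and the diameter. We prove that the law of the formigram, sampled at equally spaced times, determines the scale and the joint law of all pairwise distances at all times.

For $n\ge3$, the same data determine the habitat up to isometry among all habitats of dimension less than $n$, with no genericity assumption. They then also determine the potential among isometry-invariant potentials. Three animals suffice in every dimension for flat tori, for closed negatively curved manifolds, and for an open dense set of metrics on each closed manifold.

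## 1 Introduction

Suppose that we watch a few ants and write down, once per second, only how they are grouped. We never see a position or a distance, and we do not know the shape of the formicarium. The resulting sequence of partitions samples the *formigram* of Kim and Mémoli [17].

Formigrams were proposed for comparing collective behaviors. Such a summary should give close outputs on close inputs, and this is the stability theorem of [17]. It should also give different outputs on different behaviors. For individual trajectories this fails badly, since any motion which keeps the clusters intact goes unrecorded. A behavior, however, is a rule which generates trajectories, so the relevant question is whether two different rules can generate the same random formigram.

We answer this question for reversible diffusions on complete manifolds without boundary. In this class, the law of the formigram at one scale carries the entire law of the dynamic metric space. With enough animals it also carries the geometry of the ambient space. For example, the grouping history of three independent Brownian ants determines any closed surface on which they live.

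**Related work.** Formigrams are close to the trajectory grouping structures of Buchin et al. [9]. Their invariants were developed in [19], and summaries which use all scales at once appear in [18, 7]. These works prove stability, and their evidence for separating behaviors comes from examples and experiments. Bailey [3] proves local identifiability from persistence time series when the dynamics are known.

Our geometric question is in the spirit of Kac [15]. The Laplace spectrum determines neither flat tori [23] nor hyperbolic manifolds [25]. Random distance matrices of *all* sizes determine a metric measure space [12], and Mémoli and Needham [22] study what survives in distance distributions. Manifolds are also determined by their heat semigroup up to order isomorphism [1], and by wave data on an open set [14]; see [2] for reconstruction from a different scalar process. In scenery reconstruction [21, 13] one recovers an unknown coloring of a known space from the colors seen by a random walker. In our problem the space and the drift are both unknown, and the observation takes finitely many values.

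We borrow several ideas. Lemma 1 is the basic mechanism of the boundary control method [6], and treating distance functions as operators comes from the eikonal algebras of [5]. Lemma 3 is the usual lifting property of submetries [16]. Alternating phase multiplications with short Schrödinger evolutions, as in Lemma 4, is familiar in quantum control [4].

**Our contributions.** All statements concern the swarms defined in Section 2.2.

1. For every $n\ge2$, the law of the sampled formigram determines the scale and the law of the dynamic metric space (Theorem 2). This gives a converse, in law and at distance zero, to the stability theorem of [17] (Theorem 3).
2. For $n\ge3$ and habitats of dimension less than $n$, it determines the habitat (Theorem 4). More precisely, it determines exactly the scale, the habitat, and the law of the motion modulo isometries (Theorem 5).
3. Three animals determine a closed habitat of any dimension if it has a dense geodesic, or if its curvature satisfies a generic condition at one point (Theorem 4).

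These are identifiability results, and we prove no rates of estimation.

## 2 Background

### 2.1 Dynamic metric spaces and formigrams

**Formigrams.** Let $[n]=\{1,\dots,n\}$. A *dynamic metric space* (DMS) on $[n]$ is a family $\gamma(t)$, $t\in\mathbf R$, of pseudo-metrics which is continuous in $t$ and is a metric for some $t$. Its *formigram* at scale $\delta$ assigns to $t$ the partition $\theta(t)$ of $[n]$ into the components of the graph with edges $\{ij:\gamma(t)(i,j)\le\delta\}$. By continuity,

$$\theta(s)\text{ refines }\theta(t)\text{ for all }s\text{ close enough to }t. \tag{1}$$

In [17] a formigram may change only finitely often in bounded time. Diffusions violate this condition, so we drop it. The next definition does not need it.

**Distances.** Let $\theta,\theta'$ be formigrams on $[n],[n']$, and let $R\subset[n]\times[n']$ project onto both factors. We call $R$ an *$\varepsilon$-correspondence* if the following holds, together with its symmetric version. Whenever $(i,j),(i',j')\in R$ and $i,i'$ share a block of $\theta(t)$, the elements $j,j'$ share a block of the finest common coarsening of $\{\theta'(s):|s-t|\le\varepsilon\}$. The infimum of the $\varepsilon$ for which such an $R$ exists is $d_{\mathrm I}^{\mathrm F}(\theta,\theta')$.

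Kim and Mémoli also define a distance $d_{\mathrm I}^{\mathrm{dyn}}$ between DMSs, which vanishes exactly when they agree up to relabeling. For tame DMSs and a common scale they prove $d_{\mathrm I}^{\mathrm F}\le d_{\mathrm I}^{\mathrm{dyn}}$ [17, Theorems 5 and 6].

### 2.2 Swarms

A *habitat* is a connected complete smooth Riemannian manifold without boundary. A *swarm* is a tuple $\mathcal S=(M,n,V,\delta)$ such that:

1. $M$ is a habitat and $n\ge2$;
2. $V:M^n\to\mathbf R$ is smooth and $\mu=e^{-V}\mathrm{vol}$ is a probability measure on $M^n$;
3. $0<\delta<\operatorname{diam}M$.

Give $M^n$ the Riemannian product metric and put $L=\Delta-\nabla V\cdot\nabla$. This operator is essentially self-adjoint in $L^2(\mu)$, and it generates a non-exploding diffusion with a positive heat kernel [11]. Let $X(t)$, $t\in\mathbf R$, be the stationary version of this diffusion. The DMS of the swarm is $\gamma(t)(i,j)=d_M(X_i(t),X_j(t))$, and its formigram $\theta$ is taken at scale $\delta$.

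The potential may encode attraction, repulsion, an environment, and differences between individuals. Examples include independent Brownian motions on a closed manifold and confined gradient swarms in $\mathbf R^d$. Taking the noise level to be one only fixes the unit of length.

**Equivalent swarms.** Two swarms are *formigram equivalent* if they have the same $n$ and, for some $\tau>0$, the sequences $(\theta(k\tau))_{k\ge0}$ and $(\theta'(k\tau))_{k\ge0}$ have the same law. These sequences are ergodic because the heat kernel is positive. Hence almost every single realization determines the law, through the frequencies of finite words.

### 2.3 Tools

For an open set $O\subset M^n$, let $O^r=\{x:\operatorname{dist}(x,O)<r\}$.

**Fact 1.** *A function $f\in L^2(\mu)$ vanishes on $O^r$ if and only if $\cos(t\sqrt{-L})f$ vanishes on $O$ for all $|t|<r$.*

"Only if" is finite propagation speed [10]. "If" is Tataru's theorem [24], see [20, Section 3]: a smooth solution of $\partial_t^2u=Lu$ which vanishes on $(-r,r)\times O$ vanishes wherever $\operatorname{dist}(x,O)+|t|<r$. The $L^2$ case follows by mollifying in time, which makes the solution smooth by elliptic regularity.

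**Fact 2.** *Let $\varphi$ be real and smooth on an open set $G\subset M^n$, let $f\in C_c^\infty(G)$, and put $u_h=e^{ihL/2}(e^{i\varphi/h}f)$. For every bounded continuous $b$,*

$$\lim_{h\to0^+}\int b\,|u_h|^2\,d\mu=\int b(\exp_x\nabla\varphi(x))\,|f(x)|^2\,d\mu(x).$$

This is the propagation of semiclassical measures [26]. We recall why $M$ need not be compact. The operator $-h^2L/2$ has principal symbol $|\xi|^2/2$, whose flow is the geodesic flow $g_t$. For $a\in C_c^\infty(T^*M^n)$, completeness keeps the supports of $a\circ g_t$, $0\le t\le1$, in a compact set. The commutator proof of Egorov's theorem therefore applies and gives
$$\langle \mathrm{Op}_h(a)u_h,u_h\rangle\to\int a(g_1(x,d\varphi(x)))\,|f|^2\,d\mu.$$
The limit measure has total mass $\|f\|^2=\|u_h\|^2$. So no mass escapes in position or frequency, and Fact 2 follows.

**Fact 3 (Frobenius; see [8]).** *Every real square matrix is a product of two real symmetric matrices.*

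We also use standard properties of complete manifolds. Distance spheres and cut loci have measure zero, the cut time is continuous, and $d_M^2$ is smooth on the open set $\{(p,q):q\notin\operatorname{Cut}(p)\}$.

## 3 What a formigram remembers

### 3.1 Indistinguishable configurations

Fix formigram equivalent swarms $\mathcal S,\mathcal S'$. We work on the disjoint union
$$Z=M^n\sqcup(M')^n,$$
whose two components are at infinite distance. It carries the measure $\mu\sqcup\mu'$ and the operator $L\oplus L'$, again denoted by $L$. For $x\in Z$, let $d_{ij}(x)$ be the distance between $x_i$ and $x_j$, and let $\delta(x)$ be the scale of the component containing $x$.

**Observable functions.** For a partition $\pi$ of $[n]$, let $\chi_\pi$ be the indicator of the configurations whose clusters form $\pi$. Put $P=e^{\tau L}$. Let $\Gamma\subset L^2(Z;\mathbf C)$ be the closed span of the functions
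$$\chi_{\pi_0}P\chi_{\pi_1}P\cdots P\chi_{\pi_k}1,\qquad k\ge0.$$
The integral of such a function over a component is the probability that the corresponding swarm shows the word $\pi_0\cdots\pi_k$. Hence

$$\int_{M^n}f\,d\mu=\int_{(M')^n}f\,d\mu'\qquad\text{for all }f\in\Gamma. \tag{2}$$

Since $\sum_\pi\chi_\pi=1$, the space $\Gamma$ contains $1$ and is invariant under the self-adjoint operators $P$ and $\chi_\pi$.

Let $\mathcal A$ be the set of bounded operators which commute with the orthogonal projection onto $\Gamma$. It is a weakly closed $*$-algebra. It contains each $\chi_\pi$ and $P$, hence every bounded Borel function of $L$.

A bounded measurable function is *observable* if multiplication by it belongs to $\mathcal A$. A set is observable if its indicator is. Observable functions form an algebra closed under conjugation, bounded pointwise limits, and composition with bounded Borel functions. An observable $f=f\cdot1$ lies in $\Gamma$, so it satisfies (2).

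**Lemma 1.** *If $O$ is open and observable, then $\min(\operatorname{dist}(\cdot,O),c)$ is observable for every $c>0$.*

**Proof.** The operators $1_O\cos(t\sqrt{-L})$, $|t|<r$, belong to $\mathcal A$. Their common kernel is thus invariant under the projection onto $\Gamma$, so the projection onto this kernel belongs to $\mathcal A$. By Fact 1 it is multiplication by $1-1_{O^r}$. Integrate over $r\in(0,c)$. $\square$

**The relation $\sim$.** Write $x\sim y$ if all continuous observable functions agree at $x$ and $y$. This is a closed equivalence relation, and $[x]$ denotes a class. A function is *basic* if it is constant on classes, and a set is *saturated* if it is a union of classes. By Lemma 1, the distance to an open observable set is basic.

**Lemma 2.**

1. *If $f$ is observable, and continuous on an open set $G$ of full measure, then $f(x)=f(y)$ for all $x\sim y$ in $G$.*
2. *Every bounded continuous basic function is observable.*
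3. *Every class $[z]$ meets both components of $Z$, and $\operatorname{dist}(\cdot,[z])$ is basic.*

**Proof.** We may take all functions to be real.

(1) Suppose $f(x)>c>f(y)$. The set $O=G\cap\{f>c\}$ is open and observable, and $\operatorname{dist}(x,O)=0<\operatorname{dist}(y,O)$. Thus $x\not\sim y$.

(2) By the Stone–Weierstrass theorem, the function is a uniform limit of continuous observable functions on each compact set. Truncate the approximants and exhaust $Z$ by compact sets. This exhibits the function as a bounded pointwise limit of observable functions.

(3) Since $Z$ is second countable, $[z]$ is the common zero set of countably many continuous observable functions with values in $[0,1]$. A weighted sum gives a single such function $g$ with zero set $[z]$. Closed balls are compact, so the basic functions $\operatorname{dist}(\cdot,\{g<1/k\})$ increase to $\operatorname{dist}(\cdot,[z])$. The latter is therefore basic, and its truncation at $1$ is observable. If $[z]$ missed a component, this truncation would have integral $1$ there and integral less than $1$ on the other component, contrary to (2). $\square$

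In particular $\operatorname{dist}(x,[z])=\operatorname{dist}([x],[z])$, and this distance is attained. The distance to any saturated set is basic as well.

**Two ways of moving equivalent configurations.** A geodesic segment is *horizontal* if its length equals the distance between the classes of its endpoints.

**Lemma 3.** *Let $c:[0,1]\to Z$ be horizontal and let $y\sim c(0)$. There is a geodesic $\tilde c$ of the same length with $\tilde c(0)=y$ and $\tilde c(t)\sim c(t)$ for all $t$. The same holds with the endpoint prescribed instead.*

**Proof.** Let $\ell$ be the length of $c$. By Lemma 2(3) we can choose $y_0=y$ and $y_i\sim c(i/k)$, $1\le i\le k$, with $\operatorname{dist}(y_{i-1},y_i)\le\ell/k$. Join these points by shortest paths. As $k\to\infty$, a subsequence converges to an $\ell$-Lipschitz curve $\tilde c$ with $\tilde c(t)\sim c(t)$. Its endpoints are at distance at least $\ell$, so it is a geodesic of speed $\ell$. For the last claim, reverse $c$. $\square$

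The next lemma also applies to geodesics which are no longer minimizing.

**Lemma 4.** *Let $\varphi:Z\to\mathbf R$ be continuous and basic, and smooth on an open set $G$ of full measure. If $x\sim y$ lie in $G$, then*
$$\exp_x\nabla\varphi(x)\sim\exp_y\nabla\varphi(y).$$

**Proof.** By Lemma 2(2), the unitary operator $U_h=e^{ihL/2}e^{i\varphi/h}$ belongs to $\mathcal A$. Let $b$ be continuous and observable. The operators $U_h^*bU_h\in\mathcal A$ are uniformly bounded. By Fact 2, polarization, and the density of $C_c^\infty(G)$, they converge weakly to multiplication by $x\mapsto b(\exp_x\nabla\varphi(x))$. This function is therefore observable, and it is continuous on $G$. Apply Lemma 2(1). $\square$

### 3.2 From one scale to all distances

**Theorem 1.** *For formigram equivalent swarms, $\delta=\delta'$ and every $d_{ij}$ is basic.*

The proof is in Appendix A. The difficulty is chaining: a partition does not reveal which pairs are actually close. We use Lemma 4 to make an isolated animal exchange places with its nearest neighbor, which identifies that neighbor. We then spread this information along geodesics.

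**Theorem 2 (Completeness).** *Two swarms are formigram equivalent if and only if they have the same scale and their DMSs have the same law.*

**Proof.** "If" is clear. For the converse, let $f_0,\dots,f_k$ be bounded continuous basic functions, and let $t_0<\dots<t_k$. By Lemma 2(2),
$$f_0\,e^{(t_1-t_0)L}f_1\cdots e^{(t_k-t_{k-1})L}f_k\in\Gamma.$$
By (2) and the Markov property,

$$\mathbf E\prod_jf_j(X(t_j))=\mathbf E\prod_jf_j(X'(t_j)). \tag{3}$$

By Theorem 1 we have $\delta=\delta'$, and the $f_j$ may be any bounded continuous functions of the distance matrix. So the continuous processes $\gamma$ and $\gamma'$ have the same finite-dimensional distributions. $\square$

Thus no summary of the DMS, including those of [18, 7], can separate two swarms which are formigram equivalent. The labels of the animals are not needed either.

**Theorem 3.** *For two swarms, possibly of different sizes, the following are equivalent.*

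1. *Under some coupling, $d_{\mathrm I}^{\mathrm F}(\theta,\theta')=0$ with positive probability.*
2. *$\delta=\delta'$ and, under some coupling, $d_{\mathrm I}^{\mathrm{dyn}}(\gamma,\gamma')=0$ almost surely.*

**Proof.** Clearly (2) implies (1). Assume (1). Choose an outcome with $d_{\mathrm I}^{\mathrm F}(\theta,\theta')=0$ for which, in both sequences $(\theta(k))_{k\geq 0}$ and $(\theta'(k))_{k\geq 0}$, every word has frequency equal to its probability.

There are finitely many correspondences, so some $R$ is an $\varepsilon$-correspondence for all $\varepsilon>0$. By (1) of Section 2.1, it is a $0$-correspondence. Each animal forms a singleton block at some time, since this has positive stationary probability. Hence $R$ is a bijection, and it carries $\theta$ to $\theta'$. After relabeling, the word frequencies agree, so the swarms are formigram equivalent. Apply Theorem 2. $\square$

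## 4 Application: Recovering the habitat

We keep the notation of Section 3.1 and assume $n\ge3$. The idea is to gather the animals near one point and then use Lemma 4 to launch them along prescribed geodesics.

### 4.1 Stars

By Theorem 1, the diagonal $D=\{x_1=\dots=x_n\}\subset Z$ is saturated. A *star* at a point $p$ of either habitat is a tuple $w=(w_1,\dots,w_n)$ of tangent vectors at $p$ with $\sum_iw_i=0$. Stars are exactly the normal vectors of $D$. Put
$$E(w)=(\exp_pw_1,\dots,\exp_pw_n),\qquad w\alpha=\sum_i\alpha_iw_i\quad(\alpha\in\mathbf R^n).$$

Let $\mathcal B$ be the algebra of real $n\times n$ matrices whose rows and columns sum to zero. It is the algebra of endomorphisms of $(1,\dots,1)^\perp$, and we denote its identity by $I_0$. It acts on stars by $(wB)_j=\sum_iB_{ij}w_i$.

Write $w\approx w'$ if $E(wB)\sim E(w'B)$ for all $B\in\mathcal B$. This relation is closed and is preserved by the action of $\mathcal B$. If $w\approx w'$ are stars at $p,p'$, then

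$$d(\exp_pw\alpha,\exp_pw\beta)=d(\exp_{p'}w'\alpha,\exp_{p'}w'\beta)\qquad\text{for all }\alpha,\beta\in\mathbf R^n. \tag{4}$$

To see this, let $B$ have columns $I_0\alpha,\ I_0\beta,\ -I_0(\alpha+\beta),\ 0,\dots,0$, and use that $d_{12}$ is basic. This is where a third animal is needed.

**Lemma 5.** *Let $w,w'$ be stars at $p,p'$. Suppose that $y_\varepsilon\sim y'_\varepsilon$ for small $\varepsilon>0$, where $y_\varepsilon=\varepsilon w+O(\varepsilon^2)$ and $y'_\varepsilon=\varepsilon w'+O(\varepsilon^2)$ in normal coordinates at $p$ and $p'$. Then $w\approx w'$.*

**Proof.** For symmetric $S\in\mathcal B$, put $\varphi_S=-\frac14\sum_{i,j}S_{ij}d_{ij}^2$. This function is continuous and basic. It is smooth on the open set where no $x_j$ lies in $\operatorname{Cut}(x_i)$, which has full measure and contains $D$. Its gradient in the $j$-th variable is $\sum_iS_{ij}\exp_{y_j}^{-1}(y_i)$. Hence, for a star $v$,
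$$y=\varepsilon v+O(\varepsilon^2)\quad\Longrightarrow\quad\nabla\varphi_S(y)=\varepsilon vS+O(\varepsilon^2).$$

Given $B\in\mathcal B$, use Fact 3 to write $B=S_1S_2$ with symmetric $S_1,S_2\in\mathcal B$. Lemma 4 with $\varphi_{S_1-I_0}$ produces equivalent configurations
$$\varepsilon wS_1+O(\varepsilon^2)\quad\text{and}\quad\varepsilon w'S_1+O(\varepsilon^2).$$
At these configurations the function $\varepsilon^{-1}\varphi_{S_2}$ has gradients $wB+O(\varepsilon)$ and $w'B+O(\varepsilon)$. Apply Lemma 4 again and let $\varepsilon\to0$ to get $E(wB)\sim E(w'B)$. $\square$

**Lemma 6.** *Suppose that $E(tw)$, $0\le t\le1$, is a shortest path from $D$ to $x=E(w)$, and that $y\sim x$. Then $y=E(w')$ for a star $w'\approx w$ with $|w'|=|w|$. Consequently, every star is related by $\approx$ to a star in the other habitat.*

**Proof.** The path is horizontal because $D$ is saturated. By Lemma 3 it has a lift ending at $y$. The lift starts on $D$ and has length $\operatorname{dist}(x,D)=\operatorname{dist}(y,D)$, so its initial velocity $w'$ is normal to $D$. Lemma 5 gives $w\approx w'$. The last claim follows from Lemma 2(3) and rescaling, since a sufficiently small multiple of any star satisfies the hypothesis. $\square$

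### 4.2 The habitat and the potential

**Nondegenerate curvature.** Let $m=\dim M\ge3$. For $a\in T_pM$, let $J_ab=\operatorname{Riem}(b,a)a$ be the Jacobi operator. The curvature is *nondegenerate at $p$* if the polynomial map
$$\Phi:T_pM\to\mathbf R^m,\qquad\Phi(a)=\big(|a|^2,\operatorname{tr}J_a,\dots,\operatorname{tr}J_a^{m-1}\big)$$
has an invertible differential somewhere. On a closed manifold, the metrics with nondegenerate curvature at some point form an open dense set in the $C^\infty$ topology (Appendix B).

**Theorem 4 (Reconstruction).** *Let $\mathcal S,\mathcal S'$ be formigram equivalent swarms with $n\ge3$. Then $M$ and $M'$ are isometric in each of the following cases.*

1. *$\dim M<n$ and $\dim M'<n$. If $M$ is closed, the second inequality follows from the first.*
2. *$M$ is closed and contains a dense geodesic.*
3. *$M$ is closed, $\dim M\ge3$, and its curvature is nondegenerate at some point.*

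Case 2 covers all flat tori and all closed negatively curved manifolds. In particular, three animals distinguish the isospectral examples of [23, 25].

**Proof.** If $M$ is closed, then $d_{12}$ is bounded on $M^n$, hence on $Z$. So $M'$ is closed too. The potentials are then bounded, so $\mu(d_{12}<r)$ is of order $r^{\dim M}$ as $r\to0$, and likewise for $\mu'$. Theorem 2 gives $\dim M=\dim M'$.

Next, a distance-preserving map between habitats of equal dimension is an isometry. Indeed, its image is open by invariance of domain and closed by completeness, and the map is smooth by the Myers–Steenrod theorem.

Take a star $w$ at $p\in M$ and, by Lemma 6, a star $w'\approx w$ in $M'$. By (4),

$$\exp_p(w\alpha)\longmapsto\exp_{p'}(w'\alpha) \tag{5}$$

is well defined and preserves distances.

In case 1 we can choose $w$ to span $T_pM$, so (5) is defined on all of $M$. By symmetry $M'$ also embeds in $M$, so the dimensions agree and (5) is an isometry.

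In case 2 we choose $w$ to span the direction of a dense geodesic. Then (5) is defined on a dense set and extends to $M$.

Case 3 is proved in Appendix B. $\square$

**Theorem 5.** *Let $\mathcal S,\mathcal S'$ be swarms of $n\ge3$ animals whose habitats have dimension less than $n$. They are formigram equivalent if and only if $\delta=\delta'$ and the habitats can be identified isometrically so that the images of $X$ and $X'$ in $M^n/\operatorname{Isom}(M)$ have the same law. In that case, if $V$ and $V'$ are both invariant under $\operatorname{Isom}(M)$, then $V=V'$.*

**Proof.** "If" is clear. Assume formigram equivalence. We claim that whenever $x\sim y$, some isometry between the corresponding habitats carries $x$ to $y$.

The stars which do not span their tangent space form a null subset of the normal bundle of $D$, and their image under the smooth map $E$ is null. Suppose first that $x$ is outside this image. Then a shortest path from $D$ to $x$ has a spanning initial velocity $w$. Lemma 6 gives $y=E(w')$ with $w'\approx w$, and (5) is the required isometry.

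For general $x$, choose such points $x^k\to x$. By Lemma 2(3) there are $y^k\sim x^k$ with $y^k\to y$. A subsequence of the corresponding isometries converges by the Arzelà–Ascoli theorem, which proves the claim.

Now identify $M'$ with $M$ by Theorem 4. By the claim, every $\operatorname{Isom}(M)$-invariant function on $M^n$, placed on both components of $Z$, is basic. Equation (3) gives the equality of laws. If $V$ and $V'$ are invariant, then (3) also gives
$$\int\arctan(V-V')\,(e^{-V'}-e^{-V})\,d\mathrm{vol}=0.$$
The integrand is positive wherever $V\ne V'$, so $V=V'$. $\square$

Invariance holds for potentials which depend only on pairwise distances, and for all potentials if $M$ has no nontrivial isometry. It cannot be omitted. On a flat torus, a potential depending only on $x_1+\dots+x_n$ gives every animal the same drift, and so has no effect on the law of the distances.

## 5 Conclusion and Discussion

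For reversible diffusing swarms, passing from the DMS to one formigram preserves all information about the law. With at least three animals, and more animals than dimensions, Theorem 5 says exactly what this information is.

Three questions remain open. First, we do not know whether a fixed number of animals, perhaps two, determines every closed habitat. Second, our proofs use self-adjointness and the absence of a boundary, so they cover neither velocity alignment models nor reflecting walls. Third, unique continuation is badly conditioned in general, and we do not know how long a formigram must be observed to reach a given accuracy.

## Appendix A

**Proof of Theorem 1.** For $x,y$ in the same component,

$$|d_{ij}(x)-d_{ij}(y)|\le d(x_i,y_i)+d(x_j,y_j)\le\sqrt2\,\operatorname{dist}(x,y). \tag{6}$$

Let $D_{12}=\{x_1=x_2\}$. By (6) and by moving both animals to a midpoint, $d_{12}=\sqrt2\operatorname{dist}(\cdot,D_{12})$. Since the labels $1,2$ play no special role, it suffices to prove that $\delta=\delta'$ and that $D_{12}$ is saturated.

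**Step 1: The gap around an isolated animal.** Put
$$\rho_i(x)=\min_{j\ne i}d_{ij}(x)-\delta(x),\qquad\rho_i^+=\max(\rho_i,0).$$
The set $\{\rho_i>0\}$ consists of the configurations in which $\{i\}$ is a block, so it is observable. The set $\{\rho_i=0\}$ is null. Hence the open set $\{\rho_i<0\}$ is observable. The distance to it is $\rho_i^+/\sqrt2$, by (6) and by moving $i$ and a nearest neighbor toward each other. Thus every $\rho_i^+$ is basic.

For $j\ne1$, let $O_j$ be the open set on which $\rho_1>0$, animal $j$ is the unique nearest neighbor of animal $1$, and $x_j\notin\operatorname{Cut}(x_1)$. It meets both components. To see this, take a shortest segment longer than the scale. Put animal $1$ at one end, animal $j$ just before the other end, and all other animals at that end.

The function $\rho_1^+$ is smooth on $\{\rho_1<0\}\cup\bigcup_jO_j$, which is open and has full measure. For $x\in O_j$, put
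$$x(t)=\exp_x(-t\nabla\rho_1(x)).$$
Along this geodesic, animals $1$ and $j$ start toward each other at unit speed and the others stay at rest. If $\ell=d_{1j}(x)$, then $d_{1j}(x(t))=|\ell-2t|$ for $0\le t\le\ell$.

**Step 2: The union of the $O_j$ is saturated.** Let $x\in O_j$ and $y\sim x$. For small $s>0$ we have $\rho_1(x(-s))=\rho_1(x)+2s$, because $x_j$ is not a cut point of $x_1$. By Lemma 2(3) there is $y^-\sim x(-s)$ with $\operatorname{dist}(y,y^-)\le\sqrt2\,s$.

Let $k$ be any nearest neighbor of $1$ in $y$. Since $\rho_1^+$ is basic,
$$d_{1k}(y^-)\ge\rho_1(y^-)+\delta(y)=d_{1k}(y)+2s.$$
So equality holds throughout (6). Exactly the animals $1$ and $k$ move between $y$ and $y^-$, each by $s$, and the points $y_1^-,y_1,y_k,y_k^-$ lie in this order on a minimizing geodesic. Hence $k$ is unique and $y_k\notin\operatorname{Cut}(y_1)$. That is, $y\in O_k$.

**Step 3: Exchanging two animals.** Let $x\in O_j$ and $y\in O_k$ be equivalent. Put $\ell=d_{1j}(x)$ and $\ell'=d_{1k}(y)$. We show that $j=k$ and $\ell=\ell'$. By symmetry we may assume $\ell'\le\ell$.

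Lemma 4 with $\varphi=-t\rho_1^+$ gives $x(t)\sim y(t)$ for all $t$. The configuration $y(\ell')$ is $y$ with animals $1$ and $k$ exchanged. Thus, for $t\le\ell'$ close to $\ell'$,
$$\rho_k(y(t))=\rho_1(y)-2(\ell'-t)>0.$$
Since $\rho_k^+$ is basic, $\rho_k(x(t))$ is given by the same formula. Fix such a $t<\ell'$, and let $i$ be a nearest neighbor of $k$ in $x(t)$. Then
$$d_{ki}(x(\ell'))\ge\rho_k(x(\ell'))+\delta(x)=d_{ki}(x(t))+2(\ell'-t).$$
Only animals $1$ and $j$ move along $x(\cdot)$, and they have unit speed. So $\{k,i\}=\{1,j\}$ and equality holds. As $k\ne1$, we get $k=j$ and
$$|\ell-2\ell'|=d_{1j}(x(\ell'))=\rho_1(y)+\delta(x)=\rho_1(x)+\delta(x)=\ell.$$
Since $\ell'>0$, this forces $\ell'=\ell$.

It follows that $\delta(x)=\delta(y)$. Every class meets both components, so $\delta=\delta'$. We have also shown that $O_2$ is saturated and that $d_{12}$ is constant on each class contained in $O_2$.

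**Step 4: A saturated open piece of $D_{12}$.** Let
$$K=\{x(d_{12}(x)/2):x\in O_2\}\subset D_{12}.$$
Describe $x\in O_2$ by the midpoint of the segment $x_1x_2$, the tangent vector there which exponentiates along the segment to $x_1$, and the points $x_3,\dots,x_n$. By continuity of the cut time, these data form an open subset of $TM\times M^{n-2}$, and likewise for $M'$. The set $K$ is its projection, so $K$ is nonempty and relatively open in $D_{12}$.

We show that $K$ is saturated. Let $x\in O_2$, $\ell=d_{12}(x)$, $z=x(\ell/2)$ and $\tilde z\sim z$. The segment $x(t)$, $0\le t\le\ell/2$, has length $\ell/\sqrt2$. It is horizontal by (6), because $d_{12}=\ell$ on $[x]$ while $d_{12}(z)=0$.

Lift this segment to a geodesic $\tilde c$ ending at $\tilde z$. The lift starts at some $\tilde x\in O_2$ with $d_{12}(\tilde x)=\ell$, and $\rho_1(\tilde c(t))=\rho_1(\tilde x)-2t$ for small $t$. Both $\tilde c'(0)$ and $\nabla\rho_1(\tilde x)$ have norm $\sqrt2$, so $\tilde c'(0)=-\nabla\rho_1(\tilde x)$. Therefore $\tilde z=\tilde x(\ell/2)\in K$.

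**Step 5: All of $D_{12}$.** Let $x\in D_{12}$ and $y\sim x$. Fix a class contained in $K$, and let $z$ be a point of this class nearest to $x$. Choose a shortest geodesic $c:[0,1]\to Z$ from $x$ to $z$ whose first two coordinates coincide. It is horizontal, and $c(t)\in K$ for $t$ near $1$.

Its lift $\tilde c$ starting at $y$ also lies in $K\subset D_{12}$ for $t$ near $1$. So the first two coordinates of $\tilde c$ are geodesics which agree on an interval. They therefore agree everywhere, and $y\in D_{12}$. $\square$

## Appendix B

**Proof of Theorem 4, case 3.** We already know that $M$ and $M'$ are closed and have the same dimension $m$. Fix orthonormal vectors $\alpha,\beta\in(1,\dots,1)^\perp$. For tangent vectors $a,b$ at a common point, let $(a,b)$ denote the star with entries $\alpha_ia+\beta_ib$. The action of $\mathcal B$ allows us to make the same linear recombination on both sides of a relation $(a,b)\approx(a',b')$.

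**Step 1: Curvature as a force.** For a star $w$, put $g(w)=\langle J_ab,b\rangle=\langle J_ba,a\rangle$, where $a=w\alpha$ and $b=w\beta$. Recall the expansion
$$d(\exp_pta,\exp_ptb)^2=t^2|a-b|^2-\tfrac{t^4}3\langle J_ab,b\rangle+O(t^5).$$
Together with (4), it shows that $\approx$ preserves $g$ and the norms of all linear combinations of the entries of a star.

By compactness there is $r>0$ such that $E$ maps the stars of norm less than $r$ diffeomorphically onto the $r$-neighborhood of $D$, with $|w|=\operatorname{dist}(E(w),D)$. Let $\psi$ be a smooth cutoff which equals $1$ near $0$ and vanishes beyond $r/2$. Define $F(E(w))=\psi(|w|)g(w)$ for $|w|<r$, and $F=0$ elsewhere. Then $F$ is smooth, and it is basic by Lemma 6.

In normal coordinates at $p$, the Taylor expansion of $F$ begins with the quartic $y\mapsto g(yI_0)$. Thus, at $E(\varepsilon(a,b))$,
$$\nabla F=2\varepsilon^3(J_ba,J_ab)+O(\varepsilon^4).$$
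Suppose $(a,b)\approx(a',b')$ and let $s\in\mathbf R$. Lemma 4 with $\varphi=sF/(2\varepsilon^2)$, followed by Lemma 5, gives
$$(a+sJ_ba,\ b+sJ_ab)\approx(a'+sJ_{b'}a',\ b'+sJ_{a'}b').$$
Apply this with $\eta b,\eta b'$ in place of $b,b'$, divide the second entries by $\eta$, and let $\eta\to0$. We obtain
$$(a,\ b+sJ_ab)\approx(a',\ b'+sJ_{a'}b').$$
By rescaling and closedness, we may therefore apply $J_a-\lambda$ and $J_{a'}-\lambda$ to the second entries, for any real $\lambda$. Iterating and then adding a multiple of the first entry gives

$$(a,\ \sigma a+Q(J_a)b)\approx(a',\ \sigma a'+Q(J_{a'})b') \tag{7}$$

for all $\sigma\in\mathbf R$ and all real polynomials $Q$ with only real roots.

In fact (7) holds for every real polynomial $Q$. Let $\Lambda$ be the union of the spectra of the symmetric operators $J_a$ and $J_{a'}$. Let $Q_0$ interpolate $Q$ on $\Lambda$, with degree less than $|\Lambda|$. For large $C$, the polynomial $Q_0(z)+C\prod_{\lambda\in\Lambda}(z-\lambda)$ has only real roots and agrees with $Q$ on $\Lambda$.

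**Step 2: Linear isometries.** Fix a point $p\in M$ with nondegenerate curvature. Call a pair $(a,b)$ at $p$ *cyclic* if $a$ and the vectors $J_a^kb$, $k\ge0$, span $T_pM$. Call it *good* if both $(a,b)$ and $(b,a)$ are cyclic.

For $a\neq0$, the discriminant of $J_a|_{a^\perp}$ is a nonzero polynomial in the last $m-1$ coordinates of $\Phi(a)$. The image of $\Phi$ has interior points, so some $J_a|_{a^\perp}$ has simple spectrum. Hence cyclic pairs exist. They form a Zariski open set, so good pairs exist too.

**Claim.** *Let $(a,b)$ be good, and let $(a,b)\approx(a',b')$, where $(a',b')$ is a star at $p'\in M'$. Then there is a linear isometry $A:T_pM\to T_{p'}M'$ such that $Aa=a'$, $\Phi\circ A=\Phi$, and $(a,c)\approx(Aa,Ac)$ for all $c$.*

**Proof of Claim.** Since $\approx$ preserves norms, (7) shows that
$$A(\sigma a+Q(J_a)b)=\sigma a'+Q(J_{a'})b'$$
is a well-defined linear isometry with $(a,c)\approx(Aa,Ac)$ for all $c$. It is onto because the dimensions agree. Since $\approx$ preserves $g$, we have $J_{a'}=AJ_aA^{-1}$, and so $\Phi(a')=\Phi(a)$.

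So far we have used only that $(a,b)$ is cyclic. The vectors $c$ for which $(c,a)$ is cyclic form a Zariski open set containing $b$. For each of them, the same reasoning applied to $(c,a)\approx(Ac,Aa)$ gives $\Phi(Ac)=\Phi(c)$. By continuity, $\Phi\circ A=\Phi$. $\square$

**Step 3: One isometry for all pairs.** The group $H$ of linear isometries of $T_pM$ which preserve $\Phi$ is countable. Indeed, $\Phi$ is a diffeomorphism on some open set, so by Sard's theorem there is a basis of $T_pM$ whose members map to regular values. The fibers over these values are discrete, and $H$ keeps each basis vector in its fiber.

Choose a good pair $(a,b)$ and, by Lemma 6, a related star in $M'$. After applying the matrix $\alpha\alpha^{\mathsf T}+\beta\beta^{\mathsf T}\in\mathcal B$, this star has the form $(a',b')$. Let $A$ be given by the Claim.

For almost every $c$, the pair $(c,a)$ is good and no nontrivial element of $H$ fixes $c$. For such a $c$, apply the Claim to $(c,a)\approx(Ac,Aa)$ and call the resulting isometry $A_c$. Then $A^{-1}A_c$ belongs to $H$ and fixes $c$, so $A_c=A$. Hence $(c,v)\approx(Ac,Av)$ for all $v$. Since $\approx$ is closed, this holds for all $c$ and $v$.

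By (4), the map $\exp_pc\mapsto\exp_{p'}Ac$ is well defined on $M$ and preserves distances. It is therefore an isometry onto $M'$. $\square$

**Nondegenerate curvature is generic.** Openness is clear. For density, fix $p$. The degenerate curvature tensors on $T_pM$ form an algebraic set. Any small change of the curvature tensor at $p$ can be realized by a small change of the metric which is quadratic in normal coordinates near $p$. So it suffices to exhibit one nondegenerate tensor.

Let $T$ be a symmetric operator with distinct eigenvalues $\lambda_1,\dots,\lambda_m$. Its Kulkarni–Nomizu product with the inner product is a curvature tensor with
$$\langle J_ab,b\rangle=\langle Ta,a\rangle|b|^2+\langle Tb,b\rangle|a|^2-2\langle Ta,b\rangle\langle a,b\rangle.$$
For $|a|=1$, let $T_a$ be the compression of $T$ to $a^\perp$. Then
$$J_a|_{a^\perp}=\langle Ta,a\rangle\,\mathrm{Id}+T_a,\qquad\operatorname{tr}J_a=(m-2)\langle Ta,a\rangle+\operatorname{tr}T.$$
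Since $m\ge3$, the value $\Phi(a)$ determines $\langle Ta,a\rangle$, and hence the spectrum of $T_a$. In an orthonormal eigenbasis of $T$,
$$\frac{\det(z-T_a)}{\det(z-T)}=\sum_i\frac{a_i^2}{z-\lambda_i},$$
so $\Phi(a)$ determines every $a_i^2$. By homogeneity, all fibers of $\Phi$ are finite. The constant rank theorem then shows that $d\Phi$ is invertible somewhere. $\square$
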